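# The Modes of a Separated Mixture of Gaussians

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

One of the oldest ways to take a mixture apart is to look for the peaks of its density. On the line this is fairly safe: $k$ Gaussians of equal variance never produce more than $k$ modes (Silverman, 1981). In higher dimension, a mixture can have more modes than components, and a mode can lie far from every center.

Dasgupta (1999) called a mixture in $\mathbb{R}^n$ *$c$-separated* if its centers are at least $c\sqrt n$ standard deviations apart. He showed that a random projection to $O(\log k)$ dimensions nearly preserves $c$ and makes eccentric Gaussians nearly spherical. His algorithm then looks for the modes of the projected density, on the premise that the modes of well-separated Gaussians mark their centers. The analysis needs only part of this premise, because the algorithm compares the heights of the density at sample points and is given a lower bound on the weights. A hill-climbing method, in contrast, can stop at any local maximum, however low.

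How large must $c$ be for *every* mode to belong to a center, and for no center to have two? It is not evident that any constant will do, since the number of components is unlimited and their weights may differ by any factor.

We show that there are two critical values, $\sqrt2$ and $\sqrt3$. For Gaussians with a common covariance in high dimension, they divide three regimes.

- **Below $\sqrt2$**, separation rules out nothing. The modes of any mixture reappear in a $c$-separated mixture, far from all of its centers.
- **Between $\sqrt2$ and $\sqrt3$**, every mode is within one standard deviation of a center, but there can still be more modes than components.
- **Above $\sqrt3$**, each center has at most one mode, and there are no others.

The first threshold is found exactly in every dimension, and the second to within an additive $3/2$ in the squared distance. When the covariances differ and have eccentricity up to $\varepsilon$, the first threshold rises to $\sqrt2\,\varepsilon$. Random projection makes $\sqrt2$ sufficient again, so it can remove spurious modes that the original density has.

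## 2 Overview

### 2.1 Background

Write the density of the mixture as $f=g_1+\cdots+g_k$, where $g_i$ is $w_i>0$ times the density of $N(\mu_i,\Sigma_i)$ on $\mathbb{R}^n$, and $\sum w_i=1$. A *mode* is any local maximum of $f$, strict or not. The $i$th Gaussian has *width* $\sigma_i=\sqrt{\lambda_{max}(\Sigma_i)}$ and *eccentricity* $\sqrt{\lambda_{max}(\Sigma_i)/\lambda_{min}(\Sigma_i)}$.

**Definition** A mixture is *$c$-separated* if for all $i\ne j$,
$$\|\mu_i-\mu_j\|\ \ge\ \Delta\max(\sigma_i,\sigma_j),\qquad\text{where }\Delta=c\sqrt n .$$
We use $c$ and $\Delta$ in this sense throughout.

**Definition** The *share* of component $i$ at a point $x$ is
$$q_i=\frac{g_i(x)/\sigma_i^2}{\sum_j g_j(x)/\sigma_j^2}.$$
Component $i$ *owns* $x$ if $q_i>1/2$.

When the widths are equal, $q_i$ is the posterior probability that $x$ came from component $i$.

### 2.2 Ghost modes

Three equal Gaussians at the corners of a suitable equilateral triangle have four modes. This example, due to Duistermaat, was reported and extended to regular simplices by Carreira-Perpiñán and Williams (2003). Edelsbrunner, Fasy, and Rote (2013) showed that the central "ghost" mode of the simplex survives over a range of edge lengths of order $\sqrt n$. They also built mixtures with superlinearly many modes. So separation of order $\sqrt n$ is known to be necessary. Our first theorem says that no arrangement keeps a ghost at a larger separation than the simplex does.

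Much of the literature counts modes without assuming separation (Ray and Lindsay, 2005; Améndola, Engström, and Haase, 2020; Nguyen, 2026). This is difficult. Finiteness was proved only recently (Améndola and Rodriguez, 2026), as was the maximum of four for three components with a common covariance (Okahara and Kobayashi, 2026).

The closest work on the positive side is the preprint *Likelihood estimation of Gaussian mixtures with one mode per component* (2027). It gives sufficient conditions on pairs of components for there to be one mode in a ball around each center and none elsewhere. Sections 4.1 and 4.2 follow the same two-step plan. Any condition that guarantees exactly $k$ modes must involve the weights, since a sufficiently light component loses its mode. The thresholds in Theorems 1 and 3 involve neither the weights nor $k$, and we know of no earlier determination of either.

Very uneven weights do arise naturally. The memories of a modern Hopfield network (Ramsauer et al., 2021) are the modes of a spherical mixture with $w_i\propto e^{\|\mu_i\|^2/2\sigma^2}$.

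### 2.3 Where the constants come from

Suppose all covariances are the identity, and draw a center from the posterior distribution at $x$. If $x$ is a mode, this random center has mean $x$ and covariance at most $I$. Two independent draws are then at expected squared distance at most $2n$. For $c>\sqrt2$ they must often coincide, so one center has a large share. A closer look shows that this share is at least about $1-1/c^2$.

Now suppose one center owns two modes. Somewhere between them, the posterior variance in the direction of the segment has a maximum. At that point the third cumulant is zero and the fourth is at most zero. A distribution with these properties has no atom heavier than $2/3$, and $1-1/c^2=2/3$ gives $c=\sqrt3$.

To see that neither argument is wasteful, we replace a center by a symmetric cloud of centers spread through extra dimensions. This increases the separation without changing the shape of the density on the original subspace.

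### 2.4 The main results

**Theorem 1** Suppose the Gaussians are spherical with arbitrary widths, or have a common covariance. If
$$\Delta^2>2(n+1),$$
then every mode $x$ has an owner $i$, and $\|x-\mu_i\|<\sqrt2\,\sigma_i$. For a common covariance, $\|x-\mu_i\|<\sigma_i$.

Conversely, for every $n$ and every $\Delta^2<2(n+1)$, some mixture with identity covariances has a mode with no owner. Its distance from all the centers can be taken arbitrarily close to $\sqrt n$.

**Theorem 2** For each $c<\sqrt2$ there is a constant $C$ with the following property. Let $f$ be any mixture of $k$ Gaussians in $\mathbb{R}^m$ with identity covariances, and let $n\ge C(m+\ln k)$. Then there is a $c$-separated mixture $F$ of fewer than $2kn$ Gaussians in $\mathbb{R}^n$, with identity covariances, such that $(x,0)$ is a mode of $F$ if and only if $x$ is a mode of $f$. These modes are at distance at least $\sqrt{n-m-1}$ from every center of $F$.

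**Theorem 3** Suppose the Gaussians have a common covariance. If
$$\Delta^2\ge 3n+\tfrac32,$$
then no component owns two modes, and there are at most $k$ modes in all.

Conversely, for every $n\ge2$ and every $\Delta^2<3n$, some mixture with identity covariances has more modes than components.

In particular, a $2$-separated mixture with a common covariance has at most $k$ modes in every dimension, the case $n=1$ being Silverman's. We prove these theorems in Section 3, and the next two in Section 4.

**Theorem 4** Consider $c$-separated mixtures with arbitrary covariances of eccentricity at most $\varepsilon$.

(a) If $c>\sqrt2\,\varepsilon$, every mode is within $R\sigma_i$ of some center $\mu_i$, where $R=\varepsilon(1-2\varepsilon^2/c^2)^{-1/2}$. If $c<\sqrt2\,\varepsilon$ and $n$ is large, a mode can be $\varepsilon\sqrt{n-1}$ widths from every center.

(b) If $c>\sqrt2\,\varepsilon$, $n\ge n_0(c,\varepsilon)$, and all weights are at least $e^{-n/2}$, there are exactly $k$ modes, one within $R\sigma_i$ of each $\mu_i$.

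(c) If $c\ge c_0\varepsilon^3$, where $c_0$ is an absolute constant, there are at most $k$ modes, whatever the weights and the dimension.

**Theorem 5** For each $c>\sqrt2$ there is a constant $C$ with the following property. Take a $c$-separated mixture in $\mathbb{R}^n$ with weights at least $w_{min}$ and eccentricities at most $\varepsilon$, and let $0<\delta<1$. Project it onto a uniformly random subspace of dimension $d$, where
$$C\ln\frac{2}{\delta w_{min}}\ \le\ d\ \le\ \frac{n}{C\varepsilon^2}.$$
With probability at least $1-\delta$, the projected density has exactly $k$ modes, one within $C\sigma_i$ of the projection of each $\mu_i$.

## 3 Spherical Gaussians

### 3.1 Notation

| Symbol | Meaning |
|---|---|
| $x$ | The mode under discussion |
| $q_i$ | Share of component $i$ at $x$ |
| $z_i$ | $(\mu_i-x)/\sigma_i$ |
| $\kappa$ | $\varepsilon^2$, equal to $1$ for spherical Gaussians |
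| $\Lambda_i$ | $\sigma_i^2\Sigma_i^{-1}$, so that $I\preceq\Lambda_i\preceq\kappa I$ |

A common covariance $\Sigma$ reduces to the identity under the map $\Sigma^{-1/2}$. This map preserves modes and shares, and leaves the centers at least $\Delta$ apart. Its inverse stretches distances by at most the common width. So in Theorems 1 and 3 we may assume that a common covariance is the identity.

### 3.2 The view from a mode

The three lemmas of this subsection hold for arbitrary Gaussians.

**Lemma 1 (Second moments)** At a mode,
$$\sum_i q_i(\Lambda_iz_i)(\Lambda_iz_i)^T\preceq\kappa I .$$
Consequently $\sum_iq_i\|z_i\|^2\le\kappa n$, and $q_i\|z_i\|^2\le\kappa$ for each $i$.

*Proof.* Differentiation gives
$$\nabla f=\sum_i\frac{g_i}{\sigma_i}\Lambda_iz_i,\qquad \nabla^2f=\sum_i\frac{g_i}{\sigma_i^2}\Big((\Lambda_iz_i)(\Lambda_iz_i)^T-\Lambda_i\Big).\tag{1}$$
At a mode $\nabla^2f\preceq0$, which proves the first claim. The others follow by taking the trace, or keeping a single term, and using $\|\Lambda_iz_i\|\ge\|z_i\|$. ∎

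Each $z_i$ is measured in its own unit, so the $z_i$ need not be separated. The ones that matter are.

**Definition** Component $i$ is *near* if $\|z_i\|<\Delta$.

**Lemma 2 (Separation after rescaling)** If $i$ is near and $j\neq i$, then $\|z_j-sz_i\|\ge\Delta$ for some $s\in[0,1]$. If $j$ is also near, then $\|z_j-z_i\|\ge\Delta$.

*Proof.* We know that $\|\sigma_iz_i-\sigma_jz_j\|\ge\Delta\max(\sigma_i,\sigma_j)$. If $\sigma_j>\sigma_i$, take $s=\sigma_i/\sigma_j$. If $\sigma_j\le\sigma_i$, the convex function $t\mapsto\|z_i-tz_j\|$ is below $\Delta$ at $0$ and at least $\Delta$ at $\sigma_j/\sigma_i$. It is therefore at least $\Delta$ at $1$, and we take $s=1$. When both components are near, apply this second case with the wider one as $i$. ∎

The next step is the usual averaging argument for points in a ball, as in Rankin (1955).

**Lemma 3 (A heavy component)** If $\Delta^2>2\kappa n$, then at any mode some near component has share at least $1-2\kappa n/\Delta^2$.

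*Proof.* By Lemma 1, at least one component is near. Let $\alpha$ be the total share of the near components and $q$ the largest of their shares. Summing over near $i$ and $j$, Lemma 2 gives
$$2\alpha\sum_iq_i\|z_i\|^2\ \ge\ \sum_{i,j}q_iq_j\|z_i-z_j\|^2\ \ge\ \Delta^2\alpha(\alpha-q).$$
Adding in the remaining components,
$$\kappa n\ \ge\ \tfrac12\Delta^2(\alpha-q)+\Delta^2(1-\alpha)\ \ge\ \tfrac12\Delta^2(1-q).\qquad∎$$

### 3.3 Locating the modes

Just above the threshold of Theorem 1, Lemma 3 promises a share of only $1/(n+1)$. The following lemma excludes every value between that and $1/2$.

**Lemma 4 (Forbidden shares)** At a mode of a spherical mixture, the share $q$ of any near component satisfies
$$(1-q)\Delta^2\ \le\ n-1+\frac1q .$$

*Proof.* Call the component $i$, and choose coordinates in which $z_i=(a,0,\ldots,0)$ with $a\ge0$. Lemma 2 supplies numbers $s_j\in[0,1]$ such that
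$$(1-q)\Delta^2\le\sum_{j\ne i}q_j\|z_j-s_jz_i\|^2 .$$
By Lemma 1, each of the last $n-1$ coordinates contributes at most $1$ to this sum. Also $\sum_{j\ne i}q_jz_{j1}^2\le1-qa^2$. By the Minkowski and Cauchy–Schwarz inequalities, the first coordinate contributes at most
$$\Big(\sqrt{1-qa^2}+a\sqrt{1-q}\Big)^2\ \le\ \big((1-qa^2)+qa^2\big)\Big(1+\frac{1-q}{q}\Big)=\frac1q.\qquad∎$$

For the converse we use the known simplex example. We allow it some eccentricity for later use.

**Lemma 5 (The simplex)** Let $2\le k\le n+1$ and $0<r^2<\kappa(k-2)+1$. There is an equally weighted mixture of $k$ Gaussians in $\mathbb{R}^n$, of width $1$ and eccentricity at most $\sqrt\kappa$, with $\Delta^2=2r^2k/(k-1)$, that has a mode at distance $r$ from every center. All shares at this mode are equal.

*Proof.* Let the unit vectors $\theta_1,\ldots,\theta_k$ form a regular simplex centered at the origin, and let $P$ be the projection onto their span. Put $\mu_i=r\theta_i$ and $\Sigma_i^{-1}=\kappa I-(\kappa-1)\theta_i\theta_i^T$. By (1), the gradient at the origin is zero, and the Hessian there is a positive multiple of
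$$\frac{r^2+\kappa-1}{k-1}P-\kappa I\ \prec\ 0.\qquad∎$$

*Proof of Theorem 1.* By Lemma 3, some near component $i$ has share $q>1/(n+1)$. If $q=1$ then $k=1$ and there is nothing to prove. Otherwise Lemma 4 gives $2(n+1)(1-q)<n-1+1/q$, which rearranges to
$$\big((n+1)q-1\big)(2q-1)>0 .$$
So $q>1/2$, and $\|z_i\|^2\le1/q<2$ by Lemma 1.

With identity covariances we also have $\sum_jq_jz_j=0$. In the coordinates of Lemma 4, Cauchy–Schwarz gives $(qa)^2\le(1-q)(1-qa^2)$. Hence $a^2\le(1-q)/q<1$.

The converse is Lemma 5 with $\kappa=1$, $k=n+1$, and $r^2$ just below $n$. ∎

**Remark** By (1), the modes of a spherical mixture lie in the affine span of its centers. So $n$ can be replaced by the dimension of that span in the conditions on $\Delta$ in Theorems 1 and 3. For instance, $\Delta^2>2k$ always suffices in Theorem 1.

### 3.4 Below the first threshold

*Proof of Theorem 2.* Let $f$ have centers $a_i$ and weights $w_i$. Put $p=n-m$ and $\rho=\sqrt{p-1}$. Given orthogonal $p\times p$ matrices $U_1,\ldots,U_k$, let $F$ have the centers
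$$(a_i,\ \pm\rho\,U_ie_l),\qquad 1\le i\le k,\quad 1\le l\le p,$$
with weights $w_i/2p$. Up to a constant factor,
$$F(x,y)=\sum_iw_i\,e^{-\|x-a_i\|^2/2}\,h(U_i^Ty),\qquad h(y)=e^{-\|y\|^2/2}\cdot\frac1p\sum_{l=1}^p\cosh(\rho y_l).$$
Since $h(y)=1-\|y\|^2/2p+O(\|y\|^4)$, we have $h\le1$ on a ball around $0$. For $y$ in this ball and all $x$, it follows that $F(x,y)\le F(x,0)$. As $F(x,0)$ is proportional to $f(x)$, the modes correspond as claimed. They are at distance at least $\rho$ from every center.

It remains to arrange the separation. Choose the $U_i$ independently and uniformly at random, and set $\eta=2\sqrt{\ln(kp)/p}$. For $i\ne j$, the standard bound on spherical caps (Ball, 1997) gives
$$\mathbf P\big(|\langle U_ie_l,U_je_{l'}\rangle|>\eta\big)\le2e^{-p\eta^2/2}=\frac{2}{(kp)^2}.$$
There are $\binom k2p^2$ such events, so some choice avoids them all. Any two centers are then at squared distance at least $2(p-1)(1-\eta)$. This exceeds $c^2n$ when $C$ is large enough. ∎

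**Remark** A product of $m$ copies of Duistermaat's triangle has $3^m$ components and $4^m$ modes in $\mathbb{R}^{2m}$. Hence for any $c<\sqrt2$ there are $c$-separated mixtures with $K$ components and more than $K^{1.26}$ modes, for arbitrarily large $K$. Any better construction without separation transfers in the same way.

### 3.5 Counting the modes

The next lemma assumes no separation. Its bound on the size of an atom is an instance of the classical Christoffel function bound (Akhiezer, 1965).

**Lemma 6 (Two thirds)** In a mixture with identity covariances, no component has share at least $2/3$ at two different modes.

*Proof.* Suppose component $i$ does so at $x$ and $x+\ell u$, where $\|u\|=1$ and $\ell>0$. With $q_j$ and $z_j$ taken at $x$, put $X_j=\langle z_j,u\rangle$ and $K(t)=\ln\sum_jq_je^{tX_j}$. Then
$$\ln f(x+tu)=\ln f(x)-\frac{t^2}2+K(t).$$
The shares at $x+tu$ are $q_j(t)=q_je^{tX_j-K(t)}$. The derivatives of $K$ at $t$ are the cumulants of a random variable $X$ that equals $X_j$ with probability $q_j(t)$.

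Since both ends are modes, $K'(0)=0$ and $K'(\ell)=\ell$. Thus $K''$ has average $1$ on $[0,\ell]$. It is at most $1$ at both ends, so it attains its maximum at some interior point $t_0$. There,
$$K''(t_0)\ge1,\qquad K'''(t_0)=0,\qquad K''''(t_0)\le0 .$$
Standardize $X$ at $t_0$ to get a variable $Z$ with
$$\mathbf EZ=0,\qquad \mathbf EZ^2=1,\qquad \mathbf EZ^3=0,\qquad \mathbf EZ^4\le3 .$$
Let $a$ be the value of $Z$ belonging to component $i$, and define
$$Q(z)=1+az+\tfrac12(a^2-1)(z^2-1).$$
The variables $1$, $Z$, and $Z^2-1$ are orthogonal, so
$$q_i(t_0)\,Q(a)^2\ \le\ \mathbf EQ(Z)^2\ \le\ 1+a^2+\tfrac12(a^2-1)^2\ =\ Q(a)\ =\ \frac{3+a^4}{2}.$$
Hence $q_i(t_0)\le2/3$.

On the other hand, the $X_j$ are not all equal, because $K''(t_0)>0$. So $K$ is strictly convex and $\ln q_i(t)$ is strictly concave. Since $q_i(t)\ge2/3$ at both ends, $q_i(t_0)>2/3$, a contradiction. ∎

The bound on the atom is attained by masses $\frac16,\frac23,\frac16$ at $-\sqrt3,0,\sqrt3$. We now realize nearly this distribution as the posterior at a light center surrounded by heavy ones.

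**Lemma 7 (Splitting a mode)** For $n\ge2$ and any $\gamma<3$, there is a mixture of $2n+1$ Gaussians in $\mathbb{R}^n$, with identity covariances and $\Delta^2\ge\gamma n$, that has at least $2n+2$ modes.

*Proof.* We may take $\gamma$ as close to $3$ as we wish. Fix $b>0$ with $\gamma<b^2<3$. Let $v_1,\ldots,v_n\in\mathbb{R}^{n-1}$ form a regular simplex with $\|v_j\|^2=\gamma(n-1)$ and $\langle v_i,v_j\rangle=-\gamma$ for $i\neq j$. Then $\sum v_j=0$ and $\frac1n\sum v_jv_j^T=\gamma I$.

The centers are the origin and the $2n$ outer points $\pm\mu_j$, where $\mu_j=(b,v_j)$. The outer points are at squared distance at least $\gamma n$ from the origin and at least $2\gamma n$ from one another. Give the origin unnormalized weight $1$, and each outer point weight $\frac{\alpha}{2n}e^{\|\mu_j\|^2/2}$. For $(t,y)\in\mathbb{R}\times\mathbb{R}^{n-1}$,
$$f(t,y)\ \propto\ e^{-(t^2+\|y\|^2)/2}\Big(1+\frac\alpha n\sum_j\cosh\big(bt+\langle v_j,y\rangle\big)\Big).$$

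*Two modes near the origin.* First take $\alpha=\alpha_0=1/(b^2-1)$. At the origin, the odd derivatives of $\ln f$ vanish, and
$$\partial_t^2\ln f=0,\qquad \partial_t^4\ln f=b^2-3<0,\qquad \nabla_y^2\ln f=\Big(\frac{\gamma}{b^2}-1\Big)I\prec0 .$$
So for a small $\tau>0$ we have $f(\pm\tau,0)<f(0,0)$, and $\nabla_y^2\ln f\prec0$ on the set $|t|\le\tau$, $\|y\|\le\tau$.

Now increase $\alpha$ slightly. Both properties persist, but $\partial_t^2\ln f(0,0)=b^2\alpha/(1+\alpha)-1$ becomes positive. The even function $f(t,0)$ therefore attains its maximum over $[-\tau,\tau]$ at two interior points $\pm t^*$. Since $\sum v_j=0$, the gradient in $y$ vanishes along the $t$-axis, so $f(t,y)\le f(t,0)$ on the set above. Thus $(t^*,0)$ and $(-t^*,0)$ are modes.

*A mode near each outer center.* Scale $f$ so that an outer component has peak height $1$. Then $f>1$ at its center. In the limiting case $\gamma=b^2=3$ and $\alpha=1/2$, the value of $f$ on the unit sphere around that center is at most
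$$e^{-1/2}+(2n-1)\,e^{-(\sqrt{6n}-1)^2/2}+4n\,e^{-3n/2}\,e^{-(\sqrt{3n}-1)^2/2}.$$
This is less than $0.9$ for $n=2$, and it decreases with $n$. By continuity, $f<1$ on these spheres for all nearby parameters. Each of the $2n$ open unit balls therefore contains a mode. The balls are disjoint and miss the two modes already found. ∎

*Proof of Theorem 3.* Since $3n+\frac32>2(n+1)$, Theorem 1 gives every mode an owner, and the owner is near. The function $(1-q)\Delta^2-1/q$ is strictly decreasing on $[\frac12,1]$, and it is at least $n-1$ at $q=2/3$. By Lemma 4, the owner's share is at least $2/3$. By Lemma 6, different modes have different owners. The converse is Lemma 7. ∎

## 4 General Gaussians

### 4.1 Locating the modes

*Proof of Theorem 4(a).* Lemma 3 gives a component with $q_i\ge1-2\kappa/c^2$. Lemma 1 then gives $\|z_i\|^2\le\kappa/q_i\le R^2$.

For the converse, use Lemma 5 with $k=n+1$ and $r^2=\kappa(n-1)$. This gives $\Delta^2=2\kappa(n^2-1)/n$, which exceeds $c^2n$ for large $n$. ∎

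### 4.2 Moderate weights

When no weight is extremely small, the other components are negligible in the balls where the modes must lie.

**Lemma 8 (One mode in each ball)** Given $\kappa\ge1$ and $R\ge1$, the following holds for all sufficiently large $n$. If $\Delta^2\ge2\kappa n$ and all weights are at least $e^{-n/2}$, then the closed ball of radius $R\sigma_i$ around each $\mu_i$ contains exactly one mode.

*Proof.* Normalize so that $\mu_i=0$ and $\sigma_i=1$. Take any $x$ in the ball and any $j\ne i$, and put $\zeta=\|\mu_j-x\|/\sigma_j$. For large $n$,
$$\zeta^2\ \ge\ (\Delta-R)^2\max(1,\sigma_j^{-2})\ \ge\ \tfrac32\kappa n\max(1,\sigma_j^{-2}).$$
Using $s\le e^{s-1}$, we obtain
$$\sqrt{\frac{\det\Sigma_i}{\det\Sigma_j}}\ \le\ \Big(\frac{\kappa}{\sigma_j^2}\Big)^{n/2}\le\Big(\frac{2\zeta^2}{3n}\Big)^{n/2}\le\ e^{\zeta^2/3-n/2}.$$
Since $w_i\ge e^{-n/2}$, the ratio $r_j=g_j/g_i$ satisfies
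$$r_j(x)\le w_j\,e^{\kappa R^2/2-\zeta^2/6}.$$
Moreover $\|\nabla\ln r_j\|\le\kappa(\zeta/\sigma_j+R)\le\kappa(\zeta^2+R)$, and $\nabla^2\ln r_j\preceq\kappa I$. Hence
$$\nabla^2r_j\ \preceq\ r_j\big(\kappa^2(\zeta^2+R)^2+\kappa\big)I .$$
Let $r=\sum_{j\ne i}r_j$. Since $\zeta^2\ge n$ and the weights sum to one, for large $n$ we have $r\le\frac12$ and $\nabla^2r\preceq\frac12I$ throughout the ball.

Now $\ln f=\ln g_i+\ln(1+r)$ has Hessian at most $-\frac12I$ on the ball, so the ball contains at most one mode. On its boundary, $f\le\frac32e^{-1/2}g_i(0)<f(0)$, so it contains at least one. ∎

The balls are disjoint for large $n$. Theorem 4(b) therefore follows from Theorem 4(a) and Lemma 8.

**Remark** For spherical Gaussians we can use Theorem 1 in place of Theorem 4(a). For large $n$ and weights at least $e^{-n/2}$, there are then exactly $k$ modes whenever $\Delta^2>2(n+1)$. The simplex has at least $k+1$ modes when $2n\le\Delta^2<2(n+1)$. So for such weights the threshold for counting is also exactly $2(n+1)$, and the middle regime requires exponentially small weights.

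### 4.3 Arbitrary weights

The proof of Lemma 6 breaks down when the covariances differ. A narrow Gaussian can be negligible at two modes and large between them. We get around this with a linear functional that can be evaluated either as an integral over the segment or from the endpoints alone.

**Lemma 9 (Unequal widths on a line)** There is an absolute constant $0<\eta\le1$ with the following property. Let
$$F(t)=e^{-t^2/2}+\sum_jG_j(t),\qquad G_j(t)=a_je^{-\lambda_j(t-m_j)^2/2},$$
be a finite sum with $a_j,\lambda_j>0$. Then $F$ has at most one local maximum at which
$$\sum_j\max(\lambda_j,\lambda_j^2)\,G_j(t)\ \le\ \eta\,e^{-t^2/2}.\tag{2}$$

*Proof.* For any one term $G$ of $F$, write $u=G'/G$. Then $u'=-\lambda$ and $G''=(u^2-\lambda)G$. The first term has $u=-t$ and $\lambda=1$. At a local maximum satisfying (2),
$$0\ge F''(t)\ge(t^2-1-\eta)e^{-t^2/2},$$
so $t^2\le2$.

Suppose $t_0<t_1$ are two such maxima, and put $\ell=t_1-t_0$. Let $\chi$ solve $\chi''=-e^{-t^2}$ with $\chi(t_0)=\chi(t_1)=0$. On the segment, $\chi$ lies between $e^{-2}$ times and $1$ times the parabola $(t-t_0)(t_1-t)/2$. Define
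$$L(G)=\int_{t_0}^{t_1}\chi\cdot\big(e^{t^2}G''\big)''\,dt .$$
Integrating by parts twice,
$$L(G)=A\,G''(t_0)+B\,G''(t_1)+G'(t_0)-G'(t_1),\tag{3}$$
where $A=e^{t_0^2}\chi'(t_0)$ and $B=-e^{t_1^2}\chi'(t_1)$ both lie in $[e^{-2}\ell/2,\ e^2\ell/2]$. In particular $L(F)\le0$.

We bound $L$ from below one term at a time. From $G'''=(u^3-3\lambda u)G$ and $G''''=(u^4-6\lambda u^2+3\lambda^2)G$, we get
$$\big(e^{t^2}G''\big)''=e^{t^2}G\cdot\Big[(u^2+2tu-3\lambda)^2+2u^2-6\lambda^2-(4t^2+2)\lambda\Big].\tag{4}$$
For the first term of $F$, this equals $e^{t^2/2}(t^4+4t^2+1)\ge1$. Hence $L(e^{-t^2/2})\ge\ell^3/(12e^2)$.

For each other term we claim that, with an absolute constant $C_1$,
$$L(G)\ \ge\ -C_1\ell^3\max(\lambda,\lambda^2)\big(G(t_0)+G(t_1)\big).\tag{5}$$

If $\lambda\ell^2\le1$, then $G\le e^{1/8}\max(G(t_0),G(t_1))$ on the segment. The bracket in (4) is at least $-16\max(\lambda,\lambda^2)$, and (5) follows by integration.

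If $\lambda\ell^2>1$, use (3) instead. The contribution of $t_0$ is $G(t_0)$ times
$$A(u^2-\lambda)+u\ \ge\ -A\lambda-\frac1{4A}\ \ge\ -e^2\lambda^2\ell^3 .$$
The same bound holds at $t_1$, which proves (5).

Summing (5) and applying (2) at both ends,
$$L(F)\ge\ell^3\Big(\frac1{12e^2}-2C_1\eta\Big).$$
For small enough $\eta$ this contradicts $L(F)\le0$. ∎

*Proof of Theorem 4(c).* Take $c_0^2=8/\eta$, so that $c^2\ge8\kappa^3/\eta$. By Lemma 3, every mode $x$ has an owner $i$. Normalize so that $\sigma_i=1$. By Lemma 1, $\|x-\mu_i\|\le\sqrt{2\kappa}\le\Delta/2$. So for $j\ne i$,
$$\|z_j\|^2\ge\tfrac14\Delta^2\max(1,\sigma_j^{-2}).$$
Combining this with $\sum_jq_j\|z_j\|^2\le\kappa n\le2\kappa nq_i$ gives
$$\sum_{j\ne i}\max(\sigma_j^{-2},\sigma_j^{-4})\,g_j(x)\ \le\ \frac{8\kappa}{c^2}\,g_i(x).\tag{6}$$

Suppose $i$ owns two modes, and restrict $f$ to the line through them, with unit direction $v$. Rescale $f$ and parametrize the line so that $g_i$ becomes $e^{-t^2/2}$. The other components take the form in Lemma 9, with
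$$\lambda_j=\frac{v^T\Lambda_jv}{\sigma_j^2\,v^T\Lambda_iv}\le\kappa\sigma_j^{-2}.$$
Since $8\kappa^3/c^2\le\eta$, inequality (6) implies (2) at both modes. This contradicts Lemma 9. ∎

### 4.4 The modes of the projected mixture

We use Lemma 1 of Dasgupta (1999): if $d\ge4\beta^{-2}\ln(k^2/\delta_1)$, then with probability at least $1-\delta_1$, a random projection to $d$ dimensions takes a $c$-separated mixture to a $c\sqrt{1-\beta}$-separated one. No projection increases a width. That random projection also reduces eccentricity is his Lemma 22, and we derive the form of it that we need.

*Proof of Theorem 5.* Choose $\beta\in(0,1)$, depending only on $c$, so that
$$c^*=c\sqrt{1-\beta}\qquad\text{and}\qquad\varepsilon^*=\frac{1+\beta}{1-\beta}$$
satisfy $c^*>\sqrt2\,\varepsilon^*$. Since $k\le1/w_{min}$, for large $C$ the projected mixture is $c^*$-separated with probability at least $1-\delta/2$.

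Realize the subspace as the column span of an $n\times d$ standard Gaussian matrix $\Gamma$. Let $\Sigma$ be one of $I,\Sigma_1,\ldots,\Sigma_k$, so that $\operatorname{tr}\Sigma/\lambda_{max}(\Sigma)\ge n/\varepsilon^2\ge Cd$. For a unit vector $v$, the quantity $v^T\Gamma^T\Sigma\Gamma v$ is a weighted sum of independent $\chi^2_1$ variables, with mean $\operatorname{tr}\Sigma$. By Bernstein's inequality, its relative error exceeds $\beta/2$ with probability at most $2e^{-\Omega(\beta^2Cd)}$.

The unit sphere of $\mathbb{R}^d$ has a $\frac14$-net of size at most $9^d$, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net (Vershynin, 2018). So for large $C$, with probability at least $1-\delta/2$, all $k+1$ matrices satisfy
$$\big\|\Gamma^T\Sigma\Gamma-(\operatorname{tr}\Sigma)I\big\|\le\beta\operatorname{tr}\Sigma .$$
The variance of component $i$ in the direction of $\Gamma v$ is $v^T\Gamma^T\Sigma_i\Gamma v/v^T\Gamma^T\Gamma v$. Every projected eccentricity is therefore at most $\varepsilon^*$.

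Finally, for large $C$ we have $d\ge n_0(c^*,\varepsilon^*)$ and $w_{min}\ge e^{-d/2}$. Theorem 4(b), applied in $\mathbb{R}^d$, completes the proof. ∎

**Remark** The conclusion can fail before projection. Fix $c>\sqrt2$ and $\delta$, let $k$ be large, and let $n\ge k$. Lemma 5 with $r^2=c^2n/2$ and $\kappa=r^2/(k-2)$ gives an equally weighted $c$-separated mixture with a mode at distance $c\sqrt{n/2}$ from every center. Here $n/\varepsilon^2=2(k-2)/c^2$, so Theorem 5 applies with $d=O(\log k)$. With probability at least $1-\delta$, the projected mixture has no such mode.

## 5 In future

Several questions remain open.

1. For a common covariance and $n\ge2$, the critical value of $\Delta^2$ for having at most $k$ modes lies between $3n$ and $3n+\frac32$. What is it exactly?

2. For spherical Gaussians of unequal widths, we have proved the bound of $k$ modes only above an unspecified constant $c_0$. Is the critical value in high dimension still $\sqrt3$? For eccentric Gaussians, can $\varepsilon^3$ be replaced by $\varepsilon$?

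3. How many modes can there be when $\sqrt2<c<\sqrt3$? All of them lie close to centers, but we do not know whether their number is polynomial in $k$.

4. The ghosts of Theorem 2 are placed by design, and we have not shown that $\sqrt2$ is necessary in Theorem 5. What separation is needed to keep a random projection to $O(\log k)$ dimensions free of them?

## Literature cited

Akhiezer, N.I. (1965) *The Classical Moment Problem.* Oliver & Boyd, Edinburgh.

Améndola, C., Engström, A. & Haase, C. (2020) Maximum number of modes of Gaussian mixtures. *Information and Inference*, **9**:587-600.

Améndola, C. & Rodriguez, J.I. (2026) A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558.

Ball, K. (1997) An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge University Press.

Carreira-Perpiñán, M.Á. & Williams, C.K.I. (2003) An isotropic Gaussian mixture can have more modes than components. Technical report, School of Informatics, University of Edinburgh.

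Dasgupta, S. (1999) Learning mixtures of Gaussians. Part I: Theory. Report UCB/CSD-99-1047, University of California, Berkeley.

Edelsbrunner, H., Fasy, B.T. & Rote, G. (2013) Add isotropic Gaussian kernels at own risk: more and more resilient modes in higher dimensions. *Discrete & Computational Geometry*, **49**:797-822.

*Likelihood estimation of Gaussian mixtures with one mode per component* (2027) Preprint, arXiv:2612.40592.

Nguyen, H.D. (2026) Bounds on the number of modes of a Gaussian mixture density. arXiv:2605.15531.

Okahara, R. & Kobayashi, K. (2026) Three homoscedastic Gaussian components have at most four modes. arXiv:2610.15369.

Ramsauer, H. et al. (2021) Hopfield networks is all you need. *International Conference on Learning Representations*.

Rankin, R.A. (1955) The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.*, **2**:139-144.

Ray, S. & Lindsay, B.G. (2005) The topography of multivariate normal mixtures. *Annals of Statistics*, **33**:2042-2065.

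Silverman, B.W. (1981) Using kernel density estimates to investigate multimodality. *J. Royal Statist. Soc. Ser. B*, **43**:97-99.

Vershynin, R. (2018) *High-Dimensional Probability.* Cambridge University Press.
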